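# The size of a coherence dictionary on binary data: random greedy codes and a parity transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The coherence rule builds the dictionary of an online kernel method by keeping each sample that is far enough from those already kept. For independent uniform inputs in $\{-1,1\}^k$ and a Gaussian kernel, it is Gilbert's greedy code construction run in random order. This paper determines the growth and the final size of that dictionary to first order, when the exclusion radius satisfies $r/k\to\delta\in(0,1/2)$. Let $V$ be the volume of a Hamming ball of radius $r$. For even $r$, the final size is $(1+o(1))\,2^k\ln V/V$ with high probability. For odd $r$, the same law holds when $\delta<\delta_c\approx0.0705$. When $\delta>\delta_c$, the dictionary spontaneously selects one parity class and ends up larger by an explicit constant factor. The final size for odd $r$ at $\delta=\delta_c$ is left open.

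## 1. Introduction

A kernel dictionary is the set of past observations on which an online kernel method expands its model. Its size $L$ sets the cost of the method. For instance, the NOUGAT change-point detector of Ferrari, Richard, Bourrier and Bouchikhi [1] stores and updates an $L\times L$ matrix.

Dictionaries are usually grown by a test of approximate linear dependence [2] or by the cheaper coherence rule [3]. On a compact input space, the coherence rule is known to produce a finite dictionary [3]. This packing argument does not give the size reached on random data. The stochastic analysis in [1] avoids the question by assuming a dictionary fixed in advance.

On binary inputs, the question also belongs to coding theory. The final dictionary is a maximal code, so its size lies between the Gilbert bound $2^k/V$ [4] and the size of an optimal code. The known bounds on the latter leave an exponential gap. Excluding the possibility that the greedy process drifts towards a much denser code requires following it until it stops.

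The main contribution of this paper is the first-order size of this dictionary, for uniform binary inputs and a radius proportional to the dimension, apart from one critical case (Section 2). The process turns out to discover one piece of coding structure, the overall parity check, and we find exactly when it does so. The proof is given in Section 3 and three appendices. Section 4 gives numerical values, and Section 5 concludes.

## 2. The coherence rule

In this section, we define the process, state the result and discuss related works.

### 2.1. Problem formulation

Let $y_1,y_2,\ldots$ be independent and uniform on $\{-1,1\}^k$. Starting from an empty dictionary, the coherence rule inserts $y_n$ if $\kappa(y_n,x)\le\eta_0$ for every current element $x$. The Gaussian kernel is $\kappa(x,y)=e^{-2d(x,y)/\sigma^2}$, with $d$ the Hamming distance. The rule therefore reads

$$d(y_n,x)>r\quad\text{for all } x\text{ in the dictionary},$$

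for an integer $r$ determined by $\eta_0$ and $\sigma$. Let $L_n$ be the size after $n$ samples, and $L_\infty$ the final size.

We let $k\to\infty$ with $r/k\to\delta\in(0,1/2)$ and with $r$ of fixed parity. Define

$$V=\sum_{i\le r}\binom ki,\qquad p=\frac V{2^k},\qquad \rho=1-2\delta,\qquad s_c=\frac{\ln(1/p)}{2\rho}.$$

With $h$ the binary entropy in nats, $\ln V=(h(\delta)+o(1))k$.

The function $(3-4\delta)h(\delta)$ is strictly log-concave, vanishes at $0$, and equals $\ln2$ with negative slope at $1/2$. Hence

$$(3-4\delta)h(\delta)=\ln 2$$

has a single root $\delta_c\approx0.0705$ in $(0,1/2)$. The limit of $s_c/\ln V$ is below $1$ exactly when $\delta>\delta_c$.

### 2.2. Main result

Set

$$\Lambda(s)=\begin{cases}s,& r\text{ even},\\[2pt] \min(s,s_c)+\dfrac{(s-s_c)_+}{2\delta},& r\text{ odd}.\end{cases}$$

**Theorem.** *In the setting of Section 2.1, assume that $r$ is even, or that $r$ is odd and $\delta\ne\delta_c$. Then, in probability,*

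$$\frac1k\,\sup_n\Big|\,pL_n-\Lambda\big(\min\{\ln(1+np),\ln V\}\big)\Big|\longrightarrow0 .$$

*In particular, with high probability,*

$$L_\infty=(1+o(1))\,\frac{2^k}{V}\,\Lambda(\ln V).$$

*If $r$ is odd and $\delta>\delta_c$, one of the two parity classes receives only $(1+o(1))s_c/(2p)$ elements.*

The mechanism is as follows. When $r$ is odd, a fraction $1-\delta+o(1)$ of a ball has parity opposite to its centre. An excess of one parity is therefore self-reinforcing. It starts at size $\sqrt p$ and grows like $e^{\rho s}$, where $s=\ln(1+np)$. It becomes macroscopic at $s\approx s_c$.

### 2.3. Related works

Jiang and Vardy [5] proved that codes of size $c\,2^k\ln V/V$ exist. Kim, Liu and Tran [6] derived this from the exponential decay of ball intersections, and Saglam [7] obtained a gain of the same order for linear codes. Campos, Jenssen, Michelen and Sahasrabudhe [8] found independent sets of density $(1-o(1))\ln\Delta/\Delta$ in graphs with maximum degree $\Delta$ and small codegrees, using a nibble that regularizes the degrees. These are existence results. The theorem above concerns the unmodified greedy process and includes an upper bound. It does not aim at the best possible codes.

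Exact greedy densities are known for graphs of large girth and through local limits [9, 10]. Those methods do not apply directly here, since the degree is exponential in $k$ while the diameter is bounded. We know of no earlier determination of the order of $L_\infty$.

The proof borrows the differential equation method [11], the trace method, the tree recursion used in [9, 10], and the local exploration of [12, 13]. Appendix C plays the role of the Boltzmann–Gibbs principle for particle systems [14].

## 3. Theoretical analysis

In this section, we first follow the process while each ball contains exponentially many admissible points. We then treat the remaining stage on a tree.

### 3.1. Continuous-time model

Write $\int f=V^{-1}\sum_yf(y)$, $|A|=\int 1_A$ and $\langle f\rangle=p\int f$. Let $B(x)$ be the ball of radius $r$, so that $|B(x)|=1$, and let $B(X)=\bigcup_{x\in X}B(x)$.

Kernels act with respect to $\int$. Set $K(x,y)=1_{B(x)}(y)$ and $\bar K(x,y)=(K(x,y)+p)/2$. The character $\chi_S(y)=\prod_{i\in S}y_i$ is an eigenfunction of $K$, with eigenvalue $\lambda_S=\lambda_{\#S}$. Let $\chi=\chi_{[k]}$, $\lambda=\lambda_1$ and $\ell=\lceil\ln^2k\rceil$.

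The constants $C,C_0,C_1,c_0$ depend only on $\delta$, while $c>0$ may also depend on the parameters $\beta,\gamma$ below. The letter $Q$ denotes any bound of the form $\exp((\ln k)^{O(1)})$, and $\zeta$ any bound of the form $\exp(-ck^{0.8})$.

The following facts are proved in Appendix A.

**Proposition 1.** *For large $k$:*

1. *For fixed $\gamma>0$, $|B(x)\cap B(y)|\le e^{-ck}$ when $d(x,y)\ge\gamma k$. This measure is at most $e^{-c_0k}$ when $d(x,y)\ge r/2$, and so is the measure of a ball of radius $r/2$. Hence $K^j(x,y)\le2e^{-c_0k}$ for $j\ge3$.*
2. *$|B(y)\setminus B(x)|\ge c_0$ for $x\ne y$.*
3. *$\lambda_{k-j}=(-1)^r\lambda_{j+1}$ for $0\le j<k$. Moreover, $\lambda_j=(1-2r/k)^j+O(j^2/k)$ and $|\lambda_j|\le e^{-c_0\min(j,k-j+1)}$.*
4. *$\sum_S|\lambda_S|^\ell\le2$. Hence $\bar K^j(x,y)\le2p$ for $j\ge\ell$.*

Fix a small $\beta>0$, and fix $\gamma\in(0,1/2)$ with $h(\gamma)\le\beta\delta/2$. Set

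$$N=e^{\beta k},\qquad s_1=\ln(V/N),\qquad\varepsilon=N^{\delta-1},\qquad\vartheta=e^{-k^{0.9}} .$$

We take $\beta$ small enough that $e^{-c_0k}\le\varepsilon$, $p\le\varepsilon^4$ and $N^2\le V$.

Two points are *near* if their distance is at most $\gamma k$, and *far* otherwise. In a list of points, a *return* is a point near an earlier one. For $\#X\le k^2$,

$$e^{s_1}\,|\{y\text{ near }X\}|\le\varepsilon. \tag{1}$$

Sample each point at rate $e^s/V$ at time $s$. With high probability, the number $n(s)$ of samples satisfies $\ln(1+pn(s))=s+o(1)$ uniformly in $s$.

Call $y$ *free* if the rule would accept it, and put $u_s(y)=e^s1\{y\text{ free}\}$. Insertions have intensity $u$, and a free point $y$ is removed at rate $Ku(y)$. Thus $pL$ has drift $\langle u\rangle$, and $u$ has drift $u(1-Ku)$.

Let $u^\pm$ be the restriction of $u$ to the class $\{\chi=\pm1\}$, and $\alpha^\pm$ its mean over that class. With $m_S=\langle\chi_Su\rangle$, $\bar u=m_\emptyset$ and $m=m_{[k]}$, the function $\alpha=\bar u+m\chi$ takes the values $\alpha^\pm$. Let $K^\circ$ be $K$ with its eigenvalues at $1$ and $\chi$ set to zero. Define

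$$W^\pm=K^\circ u^\pm,\qquad W=W^++W^-,\qquad g=1-K\alpha,\qquad b_s=\exp\int_0^sg_t\,dt .$$

The functions $g$ and $b$ are constant on each class. Since $1-Ku=g-W$,

$$\operatorname{drift}W^\pm=g^\pm W^\pm-K^\circ(u^\pm W), \tag{2}$$

$$\begin{aligned}\operatorname{drift}\bar u&=\bar u(1-\bar u)-\lambda_km^2-\langle uW\rangle,\\ \operatorname{drift}m&=m(1-\bar u-\lambda_k\bar u)-\langle\chi uW\rangle .\end{aligned} \tag{3}$$

### 3.2. Regularity estimates

Let $\tau$ be the first time at which one of the following conditions fails, or $s_1$ if none fails earlier.

- **(H1)** $|W^\pm(x)|<\vartheta$ at every free $x$.
- **(H2)** $\int_Au<C_1(|A|+\varepsilon)$ for every intersection $A$ of two Hamming balls of any radii.
- **(H3)** $\int_t^sg^\pm<C_0$ for all $t\le s$.

Here $C_1=4e^{C_0+1}$, and $C_0$ is chosen in Section 3.4. Before $\tau$, we have $\bar Ku\le C$, so the Schur test gives $\|\sqrt u\,K^\circ\sqrt u\|\le C$. Splitting according to whether $d(x,y)\le r/2$ also gives, for all $x,x'$,

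$$\int(1+u(y))\,\bar K(x',y)\Big(\int_{B(x)\cap B(y)}u\Big)dy\le C\varepsilon. \tag{4}$$

Let $\Pi$ project on the characters with $\min(\#S,k-\#S)\le k^{0.8}$. Put $K_{\rm hi}=K(I-\Pi)$ and $n_0=2\ell^2$. The next proposition is proved in Appendix B.

**Proposition 2.** *With high probability, the following hold at all times up to and including $\tau$.*

*(a) Condition (H2) holds.*

*(b) $(\bar Ku_{t_1}\bar K\cdots u_{t_{n_0-1}}\bar K)(x,x')\le Qp$ for all $x,x'$ and all $t_i\le\tau$.*

*(c) Let $\mathcal C$ be a union of classes on which $b$ has stayed above $1/k$, and let $v=(1+u)1_{\mathcal C}$. Then $\|\sqrt v\,K_{\rm hi}\sqrt v\|\le\zeta$.*

*(d) Each quantity below equals its initial value plus its integrated drift, up to the stated error. Here $\#X\le k$.*

- *The error is $Q\sqrt\varepsilon$ for $W^\pm(x)$ and $\int_{B(X)}\chi_Su$, as long as $x$, respectively $X$, is free.*
- *The error is $Q\sqrt\varepsilon$ for $\int u\,K1_{B(X)}$, for every $X$.*
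- *The error is $Q\sqrt p$ for $\langle\chi_Su^\pm\rangle$, for $\langle uW^\pm W^\pm\rangle$ with any signs, and for $p$ times the number of insertions in a class.*

We draw three consequences, writing $\|f\|_u^2=\langle uf^2\rangle$.

**From mean square to uniform bounds.** Variation of constants in (2), with (H3) and (d), gives at free points

$$|W_s^\pm|\le Q\sqrt\varepsilon+C\int_0^s\bar K(u_t|W_t|)\,dt.$$

Iterating $n_0$ times and applying (b), we obtain

$$\max_{\rm free}|W^\pm_s|\le Q\Big(\sqrt\varepsilon+\sup_{t<s}\|W_t\|_{u_t}\Big). \tag{5}$$

**Spectrum on the free set.** The drift of $\langle\chi_Su^\pm\rangle$ is $g^\pm\langle\chi_Su^\pm\rangle+O(\vartheta)$. The rank of $\Pi$ is $\exp(O(k^{0.8}\ln k))$. Hence

$$|m_S|\le Q\vartheta\quad(S\ne\emptyset,[k]),\qquad\|\Pi(u-\alpha)\Pi\|\le\zeta. \tag{6}$$

For even $r$, let $\mathcal U=\emptyset$. For odd $r$, let $\mathcal U=\{S:\#S\ge k-\ell\}$. Put $\mathcal U^\circ=\mathcal U\setminus\{[k]\}$. By Proposition 1, $\lambda_S\ge-C\ell^2/k$ outside $\mathcal U$, and $|\lambda_S|\le\lambda'=\rho^2+o(1)$ on $\mathcal U^\circ$.

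Let $f=u\varphi$ be supported in a set $\mathcal C$ as in (c). By (6), $\langle(\Pi f)^2\rangle\le(\max\alpha+\zeta)\|\varphi\|_u^2$. Together with (c), this gives

$$\langle fK^\circ f\rangle\ge-k^{-1/2}\|\varphi\|_u^2-\lambda'\sum_{S\in\mathcal U^\circ}\langle\chi_Sf\rangle^2. \tag{7}$$

If $r$ is odd and $\mathcal C$ is a single class, the sum can be dropped. Indeed, the coefficients of $f$ at $S$ and $S^c$ then have equal squares, and $\lambda_j+\lambda_{k-j}=\lambda_j-\lambda_{j+1}\ge-C\ell^2/k$.

**Energy inequality.** Let $E=\|W\|_u^2+k^{-1}\|W^-\|_u^2$, a cubic form in $u$. Its drift is given by the product rule, except for insertions that remove at least two of its three points. By (4), these contribute $O(\varepsilon)$. As long as $b^\pm$ have stayed above $1/k$, equations (2) and (7) and the bound $\|W^\pm\|_u\le C\sqrt{kE}$ yield

$$\operatorname{drift}E\le C\big(\sqrt k\max|g|+k^{-1/2}\big)E+2\lambda'\sum_{S\in\mathcal U^\circ}\langle\chi_SuW\rangle^2+C\varepsilon. \tag{8}$$

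### 3.3. Stochastic behavior for an even radius

Here $\lambda_k=\lambda\to\rho>0$, so $(\bar u,m)=(1,0)$ is an exponentially stable equilibrium of (3). The perturbations are $O(\vartheta)$. Hence $\alpha=1+O(\vartheta)$ and $g=O(\vartheta)$ up to $\tau$, and (H3) does not fail.

Gronwall's inequality in (8) gives $E\le e^{C\sqrt k}\varepsilon$. By (5), (H1) does not fail either. With high probability, $\tau=s_1$ and $pL=s+o(1)$ on $[0,s_1]$.

### 3.4. Stochastic behavior for an odd radius

Now $\lambda_k=-\lambda$, and $(1,0)$ is a saddle.

#### 3.4.1. Symmetric phase

Let $m^*=\max_{\mathcal U}|m_S|$ and $\vartheta_1=e^{-k^{0.95}}$. Let $T_1$ be the first time at which $m^*\ge\vartheta_1$. Put $\xi=u-1$ and $D=K\xi$, so that $\xi$ has drift $-uD$.

Before $T_1\wedge\tau$, equation (3) gives $\bar u=1+O(\vartheta)$. Hence $|D|\le C\vartheta$ at free points, and Proposition 2(d) gives, for $\#X\le k$,

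$$\Big|\int_{B(X)}\xi\Big|\le Q\vartheta\ \text{ if $X$ is free},\qquad\Big|\int\xi\,K1_{B(X)}\Big|\le Q\vartheta\ \text{ for all }X. \tag{9}$$

For even $r$, the same bounds hold up to $\tau$.

The drift of $m_S$ is $-\lambda_Sm_S-\Phi_S$, where $\Phi_S=\langle\chi_S\,\xi\,K\xi\rangle$. The instability amplifies perturbations as small as $\sqrt p$, so $\Phi_S$ must be controlled below that scale. This is done in Appendix C.

**Proposition 3.** *Let $r$ be odd. There are processes $R_S\ge0$ with $\mathsf E R_S(s)^2\le\zeta p$ such that, with high probability, for all $S\in\mathcal U$ and $s\le T_1\wedge\tau$,*

$$|\Phi_S(s)|\le R_S(s)+\zeta\sup_{t\le s}m^*_t .$$

Since $\#\mathcal U\le Q$, Markov's inequality gives $\int_0^{s_1}R_S^2\le\zeta p$ for all $S$, with high probability. Variation of constants first yields $m_s^*\le Q\sqrt p\,e^{\lambda s}$. Substituting this bound back, we get

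$$|m_S|\le\sqrt p\,(Qe^{\lambda's}+\zeta e^{\lambda s})\quad(S\in\mathcal U^\circ),\qquad m=\sqrt p\,e^{\lambda s}(Z_s+O(\zeta)). \tag{10}$$

Here $Z_s=p^{-1/2}\int_0^se^{-\lambda t}dM_t$, and $M$ is the martingale part of $m$.

An insertion at $z$ changes $m$ by $-pK(\chi u)(z)=p(\lambda\chi(z)+o(1))$. The predictable variation of $M$ thus grows at rate $(1+o(1))p\lambda^2$. After $T_1\wedge\tau$, continue $M$ by a Brownian motion of variance rate $p\lambda^2$.

The jumps of $Z$ are $O(\sqrt p)$, so the martingale central limit theorem gives $Z_{\sqrt k}\Rightarrow\mathcal N(0,\rho/2)$. By Doob's inequality, $Z$ changes by $o(1)$ afterwards. Hence, with high probability,

$$k^{-1}\le\frac{|m|}{\sqrt p\,e^{\lambda s}}\le k\qquad\text{for }\sqrt k\le s\le T_1\wedge\tau. \tag{11}$$

For $S\in\mathcal U^\circ$, the identity $W=D+g$ and (6) give $|\langle\chi_SuW\rangle|\le C|m_S|+|\Phi_S|+Q\vartheta|m|$. Then (8) and (10) yield

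$$\sqrt E\le e^{C\sqrt k}\big(\sqrt\varepsilon+\sqrt p\,e^{\lambda's}+\zeta\sqrt p\,e^{\lambda s}\big)\le\zeta\vartheta_1. \tag{12}$$

By (5), no condition fails in this phase. By (10) and (11), $T_1\wedge s_1=s_c\wedge s_1+o(k)$. If $T_1\le s_1$, then $|m|=\vartheta_1+O(p)$ at time $T_1$.

#### 3.4.2. Transition

Let $T_2$ be the first time at which $|m|\ge\mu$, for a small constant $\mu$. Before $T_2\wedge\tau$, equation (3) gives $|\bar u-1|\le C(\vartheta+\sup_{t\le s}m_t^2)$.

As long as $\|W\|_u\le\mu|m|$, the quantity $m$ keeps its sign and grows at exponential rate at least $\lambda-C\mu$. Consequently $\int\max|g|\,ds\le C$.

The sum in (8) is at most $(1+C\mu)E$. So $\sqrt E$ grows at rate at most $\lambda'(1+C\mu)$, up to a total factor $e^{C\sqrt k}$.

Since $\rho^2<\rho$, we can choose $\mu$ so that the second rate is below the first by a fixed margin. By (12), the condition $\|W\|_u\le\mu|m|$ then persists. This phase lasts $O(k^{0.95})$, and $\sqrt E\le\vartheta_1^{\,c}$ throughout. By (5), (H1) does not fail.

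#### 3.4.3. Ordered phase

Assume, by symmetry, that $m>0$ at $T_2$. With $a=(1-\lambda)/2\to\delta$, system (3) is an $O(\vartheta)$ perturbation of

$$\dot\alpha^\pm=\alpha^\pm\big(1-a\alpha^\pm-(1-a)\alpha^\mp\big).$$

This is the bistable Lotka–Volterra competition system. Its solutions are bounded, and $\frac d{ds}\ln(\alpha^+/\alpha^-)=\lambda(\alpha^+-\alpha^-)$. Every solution with $\alpha^+>\alpha^->0$ converges to the exponentially stable point $(1/a,0)$. Therefore

$$|\alpha^+-1/a|+\alpha^-\le C\big(e^{-c_0(s-T_2)}+\vartheta\big). \tag{13}$$

It follows that $\int|g^+|\,ds$ is bounded, and that $g^-$ is negative after a bounded time. The bounds on $\int g^\pm$ in all three phases come from the unperturbed system, up to $o(1)$, and do not depend on $C_1$. We choose $C_0$ above their sum, so (H3) never fails. Also, $b^+$ stays bounded below.

Now use the energy $E'=\|W^+\|_u^2+k\|W^-\|_u^2$. At free points, $\bar Ku^-\le C(\alpha^-+\vartheta)$. The Schur test thus gives $\|\sqrt u\,K^\circ\sqrt{u^-}\|\le C\sqrt{\alpha^-+\vartheta}$. Applying (2), (4) and the single-class form of (7), we find

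$$\operatorname{drift}E'\le C\Big(k^{-1/2}+(\max g)_++\sqrt{k(\alpha^-+\vartheta)}\Big)E'+Ck\varepsilon .$$

By (13), the integrated rate is $O(\sqrt k)$. Hence $E'\le\vartheta_1^{\,c}$, and (H1) does not fail.

Finally, $\bar u$ is bounded. It equals $1+o(1)$ before $T_1$, and $1/(2\delta)+o(1)$ after $T_2+\sqrt k$. Together with Section 3.3, this leads to the following proposition.

**Proposition 4.** *For either parity of $r$, every $\delta\in(0,1/2)$ and every small $\beta$, with high probability (H1)–(H3) hold on $[0,s_1]$, and $pL=\Lambda(s)+o(k)$ uniformly on that interval. If $r$ is odd and $\delta>\delta_c$, the minority class has received $(s_c/2+o(k))/p$ elements by time $s_1$.*

### 3.5. Saturation

Let $\Gamma$ be the graph on the points free at time $s_1$, with edges between distinct points at distance at most $r$. It has at most $CN/p$ vertices and maximum degree at most $CN$.

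The rest of the process scans $\Gamma$ greedily, in the order of independent uniform labels in $[0,1]$. We show that, for all graphs $\Gamma$ outside an event of probability $o(1)$, it adds at most $C\beta k/p$ elements in expectation. In this subsection, $u=u_{s_1}$.

#### 3.5.1. The process on the universal cover

Run the greedy algorithm with independent labels on the universal covering tree of a component of $\Gamma$. It is well defined, because paths with decreasing labels are almost surely finite.

Let $q_x(t)$ be the probability that a lift of $x$ with label $t$ is selected. Let $q_{x\to y}(t)$ be the same probability after deleting the branch through $y$. By independence of the branches,

$$q_x(t)=\prod_{z\sim x}\Big(1-\int_0^tq_{z\to x}\Big),$$

and $q_{x\to y}$ is this product without the factor $z=y$.

Set $e^s=1+Nt$, $\tilde u=ue^sq$ and $\tilde D=K\tilde u-1$. We claim that $\tilde u\le2u$ for $t\le1$, that is,

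$$q_x(t)\le\frac2{1+Nt}. \tag{14}$$

As long as (14) holds, a continuity argument gives $\int_0^tq_{z\to x}=O(k/N)$. Differentiating the product then gives, at the vertices of $\Gamma$,

$$\partial_s\ln\tilde u=-\tilde D+O(\varepsilon),\qquad\partial_s\tilde D=-K(\tilde u\tilde D)+O(\varepsilon). \tag{15}$$

Let $\mathcal C$ be the majority class if $r$ is odd and $\delta>\delta_c$, and the whole cube otherwise. Let $\Delta_s$ be the maximum of $|\tilde D|$ over the vertices in $\mathcal C$, up to time $s$. Put $\tilde E=\langle1_{\mathcal C}\tilde u\tilde D^2\rangle$. We work up to the first time at which (14) fails or $\Delta_s$ reaches $k^{-2}$.

**Case 1: $r$ is even, or $r$ is odd and $\delta>\delta_c$.** For small $\beta$, Section 3.3 or (13) gives $\Delta_0\le C\vartheta$. Any minority vertices contribute $O(\vartheta)$ to $K(\tilde u\tilde D)$.

For $f$ supported in $\mathcal C$, we have $\langle fKf\rangle\ge\langle fK^\circ f\rangle$. So (7) and (15) give

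$$\partial_s\tilde E\le Ck^{-1/2}\tilde E+C\vartheta.$$

Iterating (15) as in the proof of (5), we obtain $\Delta_s\le e^{C\sqrt k}\sqrt\vartheta$. On minority vertices, $\tilde D$ starts at $\lambda/a+o(1)>0$ and changes by $o(1)$. Hence $\tilde u\le(1+o(1))u$, and (14) follows.

**Case 2: $r$ is odd and $\delta<\delta_c$.** For small $\beta$, $Q\sqrt p\,e^{\lambda s_1}\le\varepsilon$, so $T_1>s_1$. By (3), (5) and (12), $|D|\le e^{C\sqrt k}\sqrt\varepsilon$ at free points throughout $[0,s_1]$. By Proposition 2(d), the same bound holds for $K(\chi_S\xi)$.

For $S\in\mathcal U$, let $w_S=\langle\chi_S\tilde u\tilde D\rangle$. Its initial value is $\lambda_Sm_S+\Phi_S$ at time $s_1$, which is $O(\varepsilon)$ with high probability by Proposition 3. From (15),

$$\begin{aligned}\partial_sw_S&=-\langle\chi_S\tilde u\tilde D^2\rangle-\langle\tilde u\tilde D\,K(\chi_S\tilde u)\rangle+O(\varepsilon)\\&=-\lambda_Sw_S+O\big(e^{C\sqrt k}(\varepsilon+\Delta_s^2)\big).\end{aligned}$$

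The energy inequality is now $\partial_s\tilde E\le Ck^{-1/2}\tilde E+2\sum_{\mathcal U}w_S^2+C\varepsilon$. As before, it gives

$$\Delta_s\le e^{C\sqrt k}\Big(\sqrt\varepsilon+\sup_{s'\le s}\max_S|w_S(s')|\Big).$$

Since $\varepsilon e^{\lambda s}\le N^{-\delta+o(1)}$, a continuity argument yields $|w_S|\le e^{C\sqrt k}\varepsilon e^{\lambda s}$ and $\Delta_s\le e^{-ck}$. Again (14) follows.

Integrating (14) over $t$, the selection probabilities on the cover sum to at most $C\beta k/p$.

#### 3.5.2. Comparison with the graph

We first count the obstructions to $\Gamma$ being a tree. Call a vertex a *twin* if another vertex is near it.

While distinct points $x,y$ are both free in the symmetric phase, (9) and Proposition 1 give $\int_{B(y)\setminus B(x)}u_s\ge c_0/2$. With high probability, that phase lasts at least $\min(s_c,\ln V)/2$. The drift of $u_s(x)/b_s(x)$ is at most $2\vartheta$ times its value, and requiring $y$ to stay free adds the killing rate above.

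Optional stopping therefore bounds by $Ce^{-s_1-c_0k}$ the probability that $x,y$ are both free at $s_1$ and that the preceding estimates hold. Here $c_0$ has been decreased, independently of $\beta$. So, with high probability, there are at most $N^2e^{-c_0k}/p$ twins.

A cycle without twins has pairwise far vertices. By (16) in Appendix B, for $3\le j\le k^2$, the expected number of such labelled $j$-cycles on the event $\tau=s_1$ is at most

$$(CN)^j\operatorname{tr}K^j\le2(CN)^je^{-c_0k}/p.$$

By Markov's inequality, we may assume that these bounds hold up to a factor $k^3$.

To decide whether $x$ is selected, read the labels of its neighbours. Query recursively those with smaller labels, in increasing order, and stop at the first selected one.

On the cover, a path $x_0,\ldots,x_j$ is queried only if its labels $t_i$ decrease and, for each $i<j$, no side branch at $x_i$ has a selected root with label below $t_{i+1}$. Given the $t_i$, these events are independent. By (14), each has probability at most $4/(1+Nt_{i+1})$. With $A=4\ln(1+N)$, the path is thus queried with probability at most $(A/N)^j/j!$.

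For two paths with a common stem of length $j_0$ and branches of lengths $j_1,j_2$, one factor is lost at the fork. Both are queried with probability at most

$$2N\prod_{i=0}^2\frac{(A/N)^{j_i}}{j_i!}.$$

The explorations on $\Gamma$ and on the cover can be coupled to agree, unless two distinct vertices read on the cover have the same projection. In that case, two query paths, each extended by at most one edge, project onto a subgraph containing a cycle.

Fix the position of a twin or of a cycle without twins in this subgraph. Each remaining edge can be chosen in at most $CN$ ways. Summing over $x$ and over all shapes with at most $k^2$ edges, the expected number of coupling failures is at most

$$k^CN^Ce^{CA}e^{-c_0k}/p.$$

This is $o(1/p)$ for small $\beta$, because $C$ and $c_0$ do not depend on $\beta$. Larger shapes contribute $o(1/p)$ because of the factorials.

**End of the proof of the theorem.** By Markov's inequality, more than $\sqrt\beta\,k/p$ elements are inserted after $s_1$ with probability at most $C\sqrt\beta+o(1)$. Combine this with Proposition 4 and the monotonicity of $L_n$, and let $\beta\to0$. ∎

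## 4. Numerical values

The table evaluates the limits given by the theorem. These are asymptotic values, not simulations.

| $\delta$ | 0.05 | 0.10 | 0.15 | 0.25 | 0.40 |
|---|---|---|---|---|---|
| $pL_\infty/\ln V$, even $r$ | 1 | 1 | 1 | 1 | 1 |
| $pL_\infty/\ln V$, odd $r$ | 1 | 2.17 | 2.27 | 1.77 | 1.23 |

For odd $r$, imposing a parity check from the start amounts to using length $k-1$ and radius $r-1$. By the even case, this gives the ratio $1/(2\delta)$. Above $\delta_c$, the unconstrained rule recovers a fraction $1-s_c/\ln V$ of that gain by itself.

## 5. Conclusion

We determined the first-order growth and final size of the coherence dictionary for uniform binary inputs with $r/k\to\delta\in(0,1/2)$, except for odd $r$ at $\delta_c$. The size exceeds the Gilbert bound by a factor of order $k$. The constant depends on the parity of the radius and undergoes a phase transition.

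The critical case, non-uniform inputs and saturation for continuous inputs are left for future work.

## Appendix A. Proof of Proposition 1

Identify points with subsets of $[k]$. Let $e$ be uniform among the subsets of size at most $r$, and put $z_0=r/(k-r)$. Ratios of binomial coefficients give $\mathsf P(\#e\le r-i)\le z_0^i$.

For a set $w$ of size $j$, we have $\#(e\triangle w)=\#e+j-2\#(e\cap w)$. Given $\#e$, the last count is hypergeometric with mean at most $jr/k$. Hoeffding's inequality gives the intersection bounds in item 1. The bound on the smaller ball follows from the tail of $\#e$, and the bound on $K^3$ follows by splitting at distance $r/2$.

Given $\#e=r$, Markov's inequality gives $\mathsf P(\#(e\cap w)<j/2)\ge1-2r/k$. This proves item 2.

For $j\ge1$,

$$V\lambda_j=[z^r]\,(1-z)^{j-1}(1+z)^{k-j}.$$

Replacing $z$ by $-z$ gives the symmetry in item 3. Comparing sampling with and without replacement gives $\lambda_j=(1-2r/k)^j+O(j^2/k)$. Cauchy's estimate on $|z|=z_0$ gives

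$$|\lambda_j|\le(k+1)\Big(\frac{1+z_0^2}{(1+z_0)^2}\Big)^{\min(j-1,k-j)} .$$

Use the last bound when $\min(j,k-j+1)\ge C\ln k$, and the preceding approximation with the symmetry otherwise. This completes item 3. Item 4 follows from $\binom kj\le k^{\min(j,k-j)}$. ∎

## Appendix B. Proof of Proposition 2

**Moments.** Let $y_1,\ldots,y_j$ be pairwise far, with $j\le k^2$, and let $\tau_i\le\tau$ be stopping times. Then

$$\mathsf E\prod_i\frac{u_{\tau_i}(y_i)}{b_{\tau_i}(y_i)}=1+O(k^5\vartheta),\qquad\mathsf E\prod_iu_{\tau_i}(y_i)\le2e^{C_0j}. \tag{16}$$

Indeed, stop the $i$-th factor at $\tau_i$, and let $Y$ be the set of points not yet stopped. The relative drift of the product is $\sum_{y\in Y}K\alpha(y)-\int_{B(Y)}u$. While the product is nonzero, this is $O(k^4\vartheta)$ by (H1), (H2) and Proposition 1. The second bound follows from (H3).

**Proof of (a).** Expand the $k^2$-th moment of $\int_Au_{t\wedge\tau}$. Bound $u$ by $e^{s_1}$ at returns, and apply (16) to the other points. By (1), the moment is at most $2(e^{C_0}|A|+\varepsilon)^{k^2}$. Use Markov's inequality, a union bound over $A$ and integer $t$, and the inequality $u_s\le e\,u_{\lfloor s\rfloor}$.

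**A path estimate.** Fix $x,x'\in X$ with $\#X\le k^2/2$. For a path $y_0=x,y_1,\ldots,y_{n_0}=x'$, let $\nu$ be the least number of interior points whose deletion leaves the others far from each other and from $X$. We claim that

$$\int\prod_i\bar K(y_{i-1},y_i)\,e^{s_1\nu}\,1\{\nu\ge1\}\le Q\varepsilon p. \tag{17}$$

Call an interior point *crowded* if it is near $X$ or near another interior point.

Suppose first that $\ell$ consecutive points are not crowded. Expose the other points from both ends of the path, after $X$. The number of returns is at least $\nu$. By (1), each step contributes at most $1$ as a non-return and at most $\varepsilon$ as a return. The uncrowded stretch contributes at most $2p$.

Otherwise, at least $2\ell-1$ points are crowded. The forward or the backward order then has at least $\ell$ returns. These paths contribute at most $Q\varepsilon^\ell\le\varepsilon p$.

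This proves (17). Paths with $\nu=0$ contribute at most $2p$.

**Proof of (b).** Expand the moment of order $q=\lfloor k^{3/2}\rfloor$ at integer times stopped at $\tau$. Apply (17) to the $q$ paths in turn, adding each to $X$, and use (16). The moment is at most $(Qp)^q$. Conclude as in (a).

**Proof of (c).** Take an integer time, stopped at $\tau$ and when $b$ reaches $1/k$ on $\mathcal C$. Put $v'=(1+u/b)1_{\mathcal C}$.

Expand $\operatorname{tr}(K_{\rm hi}v')^{2n_0}$ as an integral over $x,x'$ and two paths joining them. Entrywise, $|K_{\rm hi}|\le e^{Ck^{0.8}\ln k}\bar K$. Apply the first part of (16) when all points are pairwise far. Use (1), (16) and (17) for the other tuples. This gives

$$\mathsf E\operatorname{tr}(K_{\rm hi}v')^{2n_0}=4^{n_0}\operatorname{tr}(K_{\rm hi}1_{\mathcal C})^{2n_0}+O\big(Qe^{Cn_0k^{0.8}\ln k}\vartheta\big).$$

By Proposition 1, the trace on the right is at most $2\|K_{\rm hi}\|^{n_0}\le2e^{-c_0n_0k^{0.8}}$. Markov's inequality gives $\|\sqrt{v'}K_{\rm hi}\sqrt{v'}\|\le\zeta$ at all these times, with high probability. Finally, $v_s\le Cv'_{\lfloor s\rfloor}$.

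**Proof of (d).** Freedman's inequality [15] states that a martingale started at zero, with jumps at most $J$ and predictable variation at most $\Sigma$, satisfies

$$\mathsf P(\sup|M|\ge t)\le2e^{-t^2/(2\Sigma+2Jt)}.$$

While $X$ is free, no insertion occurs in $B(X)$. Omitting these insertions changes the drift by $O(k^2\varepsilon)$, by (4). The other insertions cause jumps of size $O(k\varepsilon)$, by (H2). For $\int uK1_{B(X)}$, all jumps are $O(k\varepsilon)$, by (4). In these cases $\Sigma\le k^C\varepsilon$.

For the global averages, the jumps are $O(p)$ and the total rate is $O(1/p)$. A union bound over the $e^{O(k^2)}$ quantities completes the proof. ∎

## Appendix C. Proof of Proposition 3

Stop the process at $T_1\wedge\tau$, or earlier if Proposition 2, (6), (9) or the bound $\bar u=1+O(\vartheta)$ fails. With high probability, there is no earlier stop. Put $v=1+u$.

### C.1. Links and chains

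Let $\tilde K$ be $K$ with its eigenvalues in $\mathcal U$ set to zero. For $t\le2k$, the operator $G_t=e^{-t\tilde K}$ has the form $I+\phi_tK$, where $\phi_t$ is convolution by a signed measure of total variation at most $Q$.

To see this, expand $(e^{-tx}-1)/x$ to order $\ell$. The polynomial part and the projection off $\mathcal U$ cost a factor $Q$. Outside $\mathcal U$, the remainder has multiplier at most $Q|\lambda_S|^\ell$, which is summable by Proposition 1.

A *link* is a kernel $H=KG_t$. It satisfies $|H|\le QP$, where $P$ is a mixture of translates of $K$. Such a kernel $P$ is symmetric, is bounded by $1$, and satisfies $Pv\le C$. For links $H,H'$,

$$\|\sqrt v\,H\sqrt v\|\le Q,\qquad\|\sqrt v\,H\xi H'\sqrt v\|\le\zeta. \tag{18}$$

For the second bound, write $H=H\Pi+K_{\rm hi}+K_{\rm hi}\phi_tK$, and likewise for $H'$. Every term containing $K_{\rm hi}$ is controlled by Proposition 2(c), since $|\xi|\le v$ and $v\ge1$. The remaining term contains $\Pi\xi\Pi$, which has norm at most $\zeta$ by (6). The same argument allows either link to be replaced by the projection on $\chi_S$, for $S\in\mathcal U$.

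A *chain* of length $j$ based on a set $X'$, with $\#X'\le k$, is an integral

$$\int(G_t1_{B(X')})(y_1)\,\xi(y_1)H_1(y_1,y_2)\,\xi(y_2)\cdots H_{j-1}(y_{j-1},y_j)\,\xi(y_j).$$

If $X'$ is free, its absolute value is at most

$$Q^j\min\big(\vartheta,\ p^{-1/2}\zeta^{\lfloor(j-1)/2\rfloor}\big). \tag{19}$$

The second bound follows from (18). For $j=1$, the first follows from (9). For $j\ge2$, split $\xi(y_{j-1})=u(y_{j-1})-1$. Apply the first part of (9) at the free point $y_{j-1}$ in one term, and the second part of (9) in the other. Bound the remaining factors using $Pv\le C$.

A *root chain* has $j\ge2$ and starts with $p\chi_S$ instead of $G_t1_{B(X')}$. The second bound in (19) applies to it too. The quantity $\Phi_S$ is a root chain of length two.

### C.2. The expansion

A *core* is a list $X$ of at most $k$ points with time stamps $t_x\in[s,s_1]$. Put

$$\Psi_s(X)=1\{X\text{ free at }s\}\exp\Big(\sum_xt_x-\int_s^{s_1}\big|B(\{x:t_x\ge t\})\big|\,dt\Big).$$

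We use three properties.

- Multiplying $\Psi_s(X)$ by $u_s(y)$ adds $y$ to the core, with stamp $s$.
- The drift of $\Psi_s(X)$ is $-\Psi_s(X)\int_{B(X)}\xi$.
- For any ordering of $X$, $\Psi_s(X)$ is at most twice the product of $e^{s_1}$ over the returns and $u_s(x)$ over the other points. This holds because those other points are pairwise far.

A *term* is either a root chain, or an integral of a deterministic weight times $\Psi_s(X)$ times a product of chains based on subsets of $X$.

To *absorb* a chain up to a vertex $y$ that carries a factor $u(y)$, split each earlier $\xi$ as $u-1$. Move the factors $u$ into the core and the kernels into the weight. What remains of the chain is based on $y$.

Given a term at time $t$, extend it to times $s\le t$ by multiplying the last kernel of each chain by $G_{t-s}$. Dynkin's formula writes its value at $t$ as its value at $0$, plus a martingale, plus its integrated drift.

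The value at $0$ vanishes. Indeed, translating the free set by $x$ multiplies the term by $\chi_S(x)$, and the initial free set is translation invariant.

An insertion at $z$ changes $\Psi$ by $-\Psi1_{B(X)}(z)$ and each $\xi(y)$ by $-u(y)K(y,z)$. Expanding the product, the drift is a signed sum of the following contributions.

1. The drift of $\Psi$ adds a chain of length one.
2. At a non-final vertex $y$ of a chain, $\xi(y)$ becomes $-u(y)D(y)$. Absorbing up to $y$ leaves two chains based on $y$.
3. At a final vertex, the drift and the derivative of $G_{t-s}$ combine into
$$-uD+\tilde K\xi=-\xi K\xi-\sum_{S'\in\mathcal U}\lambda_{S'}m_{S'}\chi_{S'}.$$
The first part lengthens the chain by one. We call the second a *source*.
4. Two or more factors are hit by the same $z$. We call this a *loop*. Absorb each affected chain up to its last hit vertex, and add $z$ to the core.

Apart from sources, each contribution is a term with one more variable, and we expand it in turn. We stop at sources, and at terms with $J_1=\lceil k^{0.11}\rceil$ loops, with $J_1$ chains, or with a chain of length $J_2=\lceil k^{0.21}\rceil$.

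Only loops destroy chains. There are therefore $O(J_1^2)$ steps of types 1, 2 and 4, with at most $J_1J_2$ lengthenings between two of them. So every term has at most $n_1=k^{0.6}$ variables.

Each variable is created once and absorbed at most once, so there are at most $(Cn_1)^{Cn_1}$ histories. Together with the time integrals, they cost a factor $Q^{n_1}$, which is negligible against $\zeta$.

Note that every term other than a root chain contains a loop or at least two chains.

### C.3. Bounds

Each variable except the first is attached to an earlier one by a kernel bounded by $QP$, after summing over at most $k$ choices of the earlier variable. A term is thus dominated by $Q^{n_1}$ integrals over trees, each with a prefactor $p$.

By (1) and the third property of $\Psi$, integrating one variable along a tree edge costs at most $Q$. This holds whichever vertex is chosen as the root.

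Each loop gains a factor $e^{-ck}$. To see this, order the core by absorption, and let $y$ be the last hit vertex absorbed in that loop. If $y$ is a return, apply (1). Otherwise, $z$ lies in the intersection of $B(y)$ with a ball centred far from $y$, and we apply Proposition 1, (H2) and (1).

**Stopped terms.** By this gain and (19), the stopped terms other than sources contribute at most $\exp(-k^{1.005})\le p$ in total.

**Sources.** A source is at most $Q^{n_1}\zeta m^*$. For a root chain, this follows from (18). In any other term, a loop or another chain provides the small factor.

**Martingales.** Let $\nabla_z$ be the change in a term caused by an insertion at $z$. Every part of $\nabla_z$ is bounded by a sum of tree integrals containing a factor $K(y,z)$. Rooting the tree at $y$ leaves the prefactor $p$ unused, so

$$\sup_z|\nabla_z|\le Q^{n_1}p.$$

We also have $\int u(z)|\nabla_z|\,dz\le Q^{n_1}\zeta$, by considering the factors that are hit.

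- If two or more factors are hit, the loop gain applies.
- If one factor is hit in a term other than a root chain, a loop or an untouched chain remains.
- If one non-final vertex of a root chain is hit, the part to its right is a chain based on a free point, and (19) applies.
- If only the final vertex of a root chain is hit, the part to its left contains $H\xi\chi_S$, and (18) applies.

The predictable variation of each martingale therefore grows at rate at most $Q^{n_1}\zeta p$.

Let $R_S(s)$ be $p$ plus the sum, over all histories, of the time integrals of the absolute values of the stopped martingales. Minkowski's inequality gives $\mathsf ER_S(s)^2\le\zeta p$. The sources contribute at most $\zeta\sup_{t\le s}m_t^*$. ∎
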